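\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\hF}{\hat{F}}
\newcommand{\hw}{\hat{w}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning Problems Without Spurious Local Minima:\\ Sample Complexity and the Uniqueness of PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

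\begin{document}
\maketitle

\begin{abstract}
We study learning problems whose empirical risk has no spurious local minima on any training set. For smooth problems with a nondegenerate parametrization, we show that this qualitative property forces the strict saddle property, with explicit margins. Every such problem with $d$ parameters is efficiently learnable, under every distribution, from a number of examples logarithmic in $d$. Empirical risk minimization attains fast rates as soon as the population risk is curved at one minimizer. We then ask which problems have the property. Among all rotation-invariant losses for extracting $k\le d-2$ orthonormal features from $\reals^d$, exactly two families do: losses linear in the features, and weighted Principal Component Analysis. No nontrivial rotation-invariant loss for Independent Component Analysis has it. In least squares regression it forces the class of predictors to be convex.
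\end{abstract}

\section{Introduction}
Convexity is a property of the loss alone. Once it is verified, smooth and bounded problems can be learned efficiently under every distribution, from a number of examples that does not depend on the dimension \cite{ssbd}.

Guarantees for non-convex problems are assembled differently. One shows that there are no spurious local minima, and then shows that the objective is \emph{strict saddle}: away from the minimizers, either the gradient is large or the Hessian has a sufficiently negative eigenvalue \cite{ghjy,sqw,gjz}. The second step is quantitative, and it is carried out separately for each family of problems.

Gonen and Shalev-Shwartz \cite{gss} asked what this geometry implies for generalization. If the \emph{empirical} risk is strict saddle, they obtain dimension-free fast rates for empirical risk minimization (ERM). If only the \emph{population} risk is, their bound grows linearly with the dimension. Their two applications fall on opposite sides of this divide. For Principal Component Analysis (PCA) they verify the empirical condition by hand, for any distribution with an eigengap. For Independent Component Analysis (ICA) they assume a specific generative model and pay for the dimension.

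PCA has a feature in common with convex problems: its local minima are global whatever the data. This raises two questions. Is that feature by itself enough for efficient learning with few examples? And which other problems have it? We answer the first positively for nondegenerate smooth models. We answer the second for rotation-invariant feature extraction and for least squares.

\section{Our contribution}
Let $\cW$ be a compact metric space and let $f(\cdot,z)$, $z\in\cZ$, be continuous losses on $\cW$. The risk under a distribution $\cD$ is $F_\cD(w)=\bE_{z\sim\cD}[f(w,z)]$. We write $F$ when $\cD$ is clear, and $\hF=\frac1n\sum_{i=1}^nf(\cdot,z_i)$ for the empirical risk.

\begin{definition}
The problem is \emph{benign} if, for every finite sequence of examples, every local minimizer of $\hF$ is a global minimizer.
\end{definition}

For the sample complexity bounds, $\cW$ is a compact connected Riemannian manifold without boundary, of dimension $d\ge2$. The losses take values in $[0,1]$, and we assume the following.

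\medskip
\noindent\textbf{(A1)} Every loss is $\rho$-Lipschitz.\\
\textbf{(A2)} Every loss is $C^2$, with Hessian of operator norm at most $\beta_1$.\\
\textbf{(A3)} These Hessians are $\beta_2$-Lipschitz along geodesics, when compared by parallel transport.\\
\textbf{(A4)} For every $w\in\cW$ there is a distribution $\cD_w$ with $\nabla F_{\cD_w}(w)=0$ and $\nabla^2F_{\cD_w}(w)\succeq\alpha I$, where $\alpha>0$.

\medskip
The first three assumptions are those of \cite{gss}. The fourth says that every parameter is a nondegenerate solution for \emph{some} data. For maximum likelihood it is a lower bound on the Fisher information. It does not restrict the distribution we learn from, and the learner does not need to know $\cD_w$. Put
\[
\kappa=\max\{2/\alpha,\;4\beta_2/\alpha^2\}.
\]
Our first result is that the strict saddle property does not have to be verified.

\begin{theorem}\label{thm:saddle}
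If the problem is benign and satisfies (A1)--(A4), then for every distribution, empirical or not, and every $w\in\cW$,
\[
F(w)-\min F\le\kappa\max\left\{\|\nabla F(w)\|,\,-\lambda_{\min}(\nabla^2F(w))\right\}.
\]
\end{theorem}

The inequality rules out spurious local minima, so under (A1)--(A4) it is equivalent to being benign. It yields a distribution-free guarantee. Throughout, $\epsilon,\delta\in(0,1/2)$ and $C$ denotes an absolute constant.

\begin{theorem}\label{thm:learn}
Every benign problem satisfying (A1)--(A4) has a learner which, under every distribution, returns $w$ with $F(w)-\min F\le\epsilon$ with probability at least $1-\delta$, using
\[
K\,\epsilon^{-4}\log(d/\epsilon)\log(1/\delta)
\]
examples. Here $K$ is polynomial in $\rho,\beta_1,\beta_2,1/\alpha$. Given the losses, their first two derivatives and the exponential map, the learner runs in polynomial time.
\end{theorem}

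The learner is not ERM, which can fail even on convex problems. ERM does succeed in two situations. Call a problem \emph{balanced} if every example lies in the support of some distribution with constant risk.\footnote{That is, the distribution gives positive mass to $\{z':\|f(\cdot,z')-f(\cdot,z)\|_\infty\le\eta\}$ for every $\eta>0$. We only consider distributions under which the losses are bounded.} Such a distribution is pure noise, as an isotropic distribution is for PCA.

\begin{theorem}\label{thm:erm}
Let the problem be benign and satisfy (A1)--(A4).
\begin{enumerate}
\item Suppose $\nabla^2F(w^\star)\succeq GI$ at one minimizer $w^\star$ of $F$, where $G>0$, and
\[
n\ge C\left(\frac{\beta_1^2\log(d/\delta)}{G^2}+\frac{\rho^2\beta_2^2\log(1/\delta)}{G^4}\right).
\]
Then with probability at least $1-\delta$, every ERM $\hw$ satisfies
\[
F(\hw)-\min F\le\frac{C\rho^2\log(1/\delta)}{Gn}.
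\]
If distinct parameters have distinct losses, then on the same event $\hF$ is $(G/4,\tau,\tau)$-strict saddle, with $\tau=G^3/(512\kappa\beta_2^2)$.
\item If the problem is balanced, then under every distribution, with probability at least $1-\delta$,
\[
\sup_{w\in\cW}|\hF(w)-F(w)|\le C\big(1+\kappa(\rho+\beta_1)\big)\sqrt{\log(d/\delta)/n}.
\]
\end{enumerate}
\end{theorem}

The first part derives the empirical hypothesis of \cite{gss} from a population condition at a single point, at the price of $\log d$. In the second part the dependence on $d$ and $n$ is optimal (Section~\ref{sec:sharp}).

We turn to the second question. The next two theorems do not use (A1)--(A4), and $d$ now denotes the dimension of the data. Let $\St(d,k)$ be the set of $d\times k$ matrices with orthonormal columns. An example is a pair $(x,y)$, where $x$ ranges over a rotation-invariant subset of $\reals^d$ and the label $y$ over any set. A loss is \emph{rotation invariant} if $f(gU,(gx,y))=f(U,(x,y))$ for all $g\in O(d)$. Every loss that depends only on $U^\top x$, $\|x\|$ and $y$ has this property.

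\begin{theorem}\label{thm:pca}
Let $f$ be a rotation-invariant loss on $\St(d,k)$, continuous in $U$.
\begin{enumerate}
\item For $1\le k\le d-2$, the problem is benign if and only if $f$ has one of the forms
\begin{align}
f(U,(x,y))&=a(\|x\|,y)+\langle c(\|x\|,y),U^\top x\rangle,\label{eq:linear}\\
f(U,(x,y))&=a(\|x\|,y)+b(\|x\|,y)\,x^\top UNU^\top x.\label{eq:quadratic}
\end{align}
Here $a,b$ are real valued, $c$ is $\reals^k$-valued, and $N$ is one fixed symmetric $k\times k$ matrix.
\item Let $k=d\ge6$, and suppose $f$ is unchanged when the columns of $U$ are permuted or their signs are flipped. Then the problem is benign only if $f$ does not depend on $U$.
\end{enumerate}
\end{theorem}

ERM for (\ref{eq:linear}) is the Procrustes problem, solved by one singular value decomposition. ERM for (\ref{eq:quadratic}) computes eigenvectors of a weighted second moment matrix.

\begin{theorem}\label{thm:ls}
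Let $\cW$ be any compact metric space, and let $h_w$ be real-valued predictors with $h_w(x)$ continuous in $w$ for each $x$. If the loss $(h_w(x)-y)^2$, $y\in\reals$, is benign, then $\{h_w:w\in\cW\}$ is a convex set of functions.
\end{theorem}

\begin{remark}
Two questions remain open. We do not know whether $\epsilon^{-4}$ in Theorem~\ref{thm:learn} can always be replaced by $\epsilon^{-2}$. We also do not classify the cases $k\in\{d-1,d\}$, beyond the second part of Theorem~\ref{thm:pca}.
\end{remark}

\subsection{Applications}
\subsubsection{PCA and convex problems}\label{sec:examples}
Take $f(w,z)=1-\langle w,z\rangle^2$ on projective space, with $\|z\|\le1$. This problem is benign and balanced. Assumptions (A1)--(A4) hold with absolute constants, $\cD_w$ being the point mass at $w$, and $G$ is twice the eigengap. Theorem~\ref{thm:erm} gives both the gap-free rate $\sqrt{\log d/n}$ and the fast rate $1/(Gn)$. The dedicated analysis in \cite{gss} needs fewer examples before the fast rate starts: order $G^{-2}$ in place of $G^{-4}$.

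Smooth convex problems on the unit ball are also covered. Use the sphere $\|x\|^2+\|v\|^2=1$, where $v\in\reals^2$ is a slack variable, and add the linear losses $(1-\langle u,(x,v)\rangle)/2$, $\|u\|=1$, to $\cZ$. Then (A4) holds with $\alpha=1/2$. Every risk has the form $g(x)+\langle b,v\rangle$ with $g$ convex. At a local minimizer we have $\langle b,v\rangle=-\|b\|\|v\|$, and $x$ locally minimizes the convex function $g(x)-\|b\|\sqrt{1-\|x\|^2}$. So the problem is benign.

\subsubsection{ICA and robust PCA}
The loss in ICA or orthogonal dictionary learning is typically $\sum_i\phi(\langle u_i,x\rangle)$ with $\phi$ even. By Theorem~\ref{thm:pca}, no choice of $\phi$, and no rotation-invariant redesign with the same symmetries, gives a nontrivial benign problem. Some assumption on the data, such as the generative model in \cite{ghjy,gss}, is therefore unavoidable.

Similarly, consider fitting a subspace of codimension at least two by minimizing a continuous function of the residual norm. The problem is benign only if that function is affine in the squared residual. A benign loss may reweight examples by their norms, but not by their residuals.

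\subsubsection{Overparametrized models}
By Theorem~\ref{thm:ls}, every architecture with weights in a compact set and a non-convex class of predictors has spurious local minima on some training set. Conversely, a benign least squares problem inherits the inequality $F(w)-F(w^\star)\ge\bE(h_w-h_{w^\star})^2$, on which fast rates for convex classes rest \cite{lbw}.

Theorem~\ref{thm:learn} also limits what extra parameters can achieve when the smoothness and regularity constants are held fixed.

\begin{corollary}\label{cor:size}
Let a benign problem with labels $\pm1$ satisfy (A1)--(A4) and $f(w,(x,1))+f(w,(x,-1))\ge1$. Suppose every labeling of some $m$ points is fitted by some $w$ with loss at most $1/4$. Then $d\ge\exp(m/K)$, with $K$ polynomial in $\rho,\beta_1,\beta_2,1/\alpha$.
\end{corollary}

\subsection{Our approach}
Being benign is a statement about all mixtures of data, and we use the freedom to mix in two ways.

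Suppose $w$ nearly satisfies the second-order conditions for $F$. A small amount of data drawn from distributions $\cD_{w'}$, with $w'$ near $w$, makes $w$ an exact strict local minimizer. It is then a global minimizer of the mixture, so it was nearly optimal for $F$. In a balanced problem the same reasoning applies to $\pm(\hF-F)$. Uniform convergence then follows from concentration of one gradient and one Hessian.

For the classification, we give some examples much more weight than others. The heavy examples confine the parameter to their set of minimizers, and the light ones see a benign problem on that set. We repeat this until we reach a set that is visibly disconnected. This device, and the use of functions that vanish to second order, come from Kuiper's theory of tight immersions (Section~\ref{sec:related}).

\section{Preliminaries}
\subsection{Traps}
A spurious local minimum may disappear under a small perturbation, so we work with a stable notion. A minimum over the empty set is $+\infty$.

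\begin{definition}
A \emph{trap} of a continuous function $\Phi$ on $\cW$ is an open set $O$ with
\[
\min_{\cW}\Phi<\min_{\overline O}\Phi<\min_{\partial O}\Phi.
\]
\end{definition}

A trap contains a spurious local minimizer. A \emph{strict} local minimizer that is not global lies in a trap, namely a small ball around it. Traps survive small uniform perturbations. In particular, if $F$ has a trap, then $\hF$ has a spurious local minimum with probability tending to one.

Let $\cC$ be the uniform closure of the functions $t\hF+c$, over all finite samples, $t\ge0$ and $c\in\reals$. It is a closed convex cone. It contains every $F_\cD$, by the law of large numbers in the separable Banach space $C(\cW)$.

\begin{lemma}\label{lem:cone}
If the problem is benign, no function in $\cC$ has a trap. If it is balanced, $\cC$ is a linear space.
\end{lemma}
\begin{proof}
The first claim follows from the stability of traps. For the second, fix $z$ and $\eta>0$, and take a distribution of constant risk with $z$ in its support. Split it according to whether the loss is within $\eta$ of $f(\cdot,z)$. This gives $pF_1+(1-p)F_2=\mathrm{const}$, where $p>0$, $F_1$ and $F_2$ are risks, and $\|F_1-f(\cdot,z)\|_\infty\le\eta$. Hence $-F_1\in\cC$. Letting $\eta\to0$ gives $-f(\cdot,z)\in\cC$.
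\end{proof}

\begin{lemma}\label{lem:restrict}
\begin{enumerate}
\item If $\Phi+\eta\Psi$ has no trap for all small $\eta>0$, then the restriction of $\Psi$ to $T=\argmin\Phi$ has no trap.
\item Let $\pi:\cW\to\cW'$ be a continuous surjection of compact metric spaces. If $\Psi\circ\pi$ has no trap, neither does $\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O\subset T$ be a trap of $\Psi|_T$, and put $O'=\{w\in\cW:\dist(w,O)<\dist(w,T\setminus O)\}$. This set is open. Its closure and its boundary meet $T$ in the closure and the relative boundary of $O$. For every compact $A\subseteq\cW$,
\[
\lim_{\eta\downarrow0}\frac{\min_A(\Phi+\eta\Psi)-\min_\cW\Phi}{\eta}=\min_{A\cap T}\Psi.
\]
Taking $A=\cW,\overline{O'},\partial O'$ shows that $O'$ is a trap of $\Phi+\eta\Psi$ for small $\eta$.

For the second claim, let $O$ be a trap of $\Psi$. The map $\pi$ sends the closure of $\pi^{-1}(O)$ onto $\overline O$, and its boundary into $\partial O$. So $\pi^{-1}(O)$ is a trap of $\Psi\circ\pi$.
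\end{proof}

\subsection{Strict saddle functions and concentration}
Following \cite{ghjy,gss}, a function without spurious local minima is \emph{$(\mu,\gamma,\tau)$-strict saddle} if every point satisfies one of three conditions. Either its gradient has norm at least $\tau$, or its Hessian has an eigenvalue at most $-\gamma$, or it lies within some distance $\nu$ of a minimizer on whose $2\nu$-neighborhood the Hessian is at least $\mu I$.

We use concentration of derivatives only at fixed points. By McDiarmid's inequality and the matrix Hoeffding inequality \cite{tropp}, for each $w$, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\|\nabla(\hF-F)(w)\|\le C\rho\sqrt{\frac{\log(1/\delta)}n},\qquad
\|\nabla^2(\hF-F)(w)\|\le C\beta_1\sqrt{\frac{\log(d/\delta)}n}.
\end{equation}

\section{Benign Problems Are Strict Saddle}
In this section and the next, the problem is benign and satisfies (A1)--(A4). We first show that data can supply positive curvature together with any small gradient.

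\begin{lemma}\label{lem:anchor}
For every $w\in\cW$ and every tangent vector $g$ at $w$ with $\|g\|\le\alpha^2/(4\beta_2)$, there is a distribution $\cQ$ with $\nabla F_\cQ(w)=g$ and $\nabla^2F_\cQ(w)\succeq\frac\alpha2I$.
\end{lemma}
\begin{proof}
Let $A$ be the set of gradients $\nabla F_\cQ(w)$, over all $\cQ$ with $\nabla^2F_\cQ(w)\succeq\frac\alpha2I$. This set is convex.

Fix a unit tangent vector $v$ and put $r=\alpha/(2\beta_2)$. Consider the geodesic $w_s=\exp_w((s-r)v)$, which reaches $w$ at time $r$ with velocity $v$. Take $\cQ=\cD_{w_0}$. By (A3) and (A4), $\nabla^2F_\cQ(w_s)\succeq(\alpha-\beta_2s)I$. Hence $\nabla F_\cQ(w)\in A$, and
\[
\langle\nabla F_\cQ(w),v\rangle\ge\int_0^r(\alpha-\beta_2s)\,ds>\frac{\alpha r}2\ge\langle g,v\rangle.
\]
Since $v$ was arbitrary, no hyperplane separates $g$ from $A$, even weakly. Therefore $g\in A$.
\end{proof}

Theorem~\ref{thm:saddle} is the case $\Phi=F$ of the next lemma.

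\begin{lemma}\label{lem:dom}
For every $C^2$ function $\Phi\in\cC$ and every $w\in\cW$,
\[
\Phi(w)-\min\Phi\le\kappa\max\{\|\nabla\Phi(w)\|,\,-\lambda_{\min}(\nabla^2\Phi(w))\}.
\]
\end{lemma}
\begin{proof}
Let $t$ be any number larger than the right-hand side. Apply Lemma~\ref{lem:anchor} with $g=-\nabla\Phi(w)/t$. The function $\Phi+tF_\cQ$ lies in $\cC$, and at $w$ it has zero gradient and a positive definite Hessian. Thus $w$ is a strict local minimizer, and by Lemma~\ref{lem:cone} it is global. For every $u$ we obtain
\[
\Phi(w)-\Phi(u)\le t\,(F_\cQ(u)-F_\cQ(w))\le t.\qedhere
\]
\end{proof}

\begin{remark}
For a given $\cD$, the proof uses only population risks of mixtures of $\cD$ with the distributions $\cD_w$. Theorems~\ref{thm:saddle} and~\ref{thm:learn} hold for $\cD$ whenever these risks have no spurious local minima, even if the empirical risks do.
\end{remark}

\section{Sample Complexity Bounds for Benign Problems}
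\subsection{Learning under an arbitrary distribution}
\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Put
\[
\eta=\frac{\epsilon}{4\kappa},\qquad c=\min\left\{1,\frac1{8\beta_1\kappa^2},\frac1{16\beta_2^2\kappa^3}\right\},\qquad T=\left\lceil\frac{50}{c\epsilon^2}\right\rceil.
\]
Start at any $w_0$. In round $t=0,\ldots,T-1$, use a fresh batch of $\lceil C(\rho^2+\beta_1^2)\eta^{-2}\log(dT)\rceil$ examples to form estimates $\hat g,\hat H$ of the gradient and Hessian of $F$ at $w_t$. Let $a=\max\{\|\hat g\|,-\lambda_{\min}(\hat H)\}$.
\begin{itemize}
\item If $a\le3\eta$, stop and return $w_t$.
\item Otherwise, if $a=\|\hat g\|$, set $w_{t+1}=\exp_{w_t}(-2\hat g/(3\beta_1))$.
\item Otherwise set $w_{t+1}=\exp_{w_t}(\pm av/\beta_2)$, where $v$ is a unit bottom eigenvector of $\hat H$ and the sign is uniformly random.
\end{itemize}
If no round stops, return $w_T$.

Call a round \emph{accurate} if both estimates have error at most $\eta$. By (\ref{eq:conc}), all rounds are accurate with probability at least $9/10$. Write $\Delta_t=F(w_t)-\min F\in[0,1]$. In an accurate round, Theorem~\ref{thm:saddle} gives $\Delta_t\le\kappa(a+\eta)$. If the round stops, this is at most $\epsilon$. If it does not, then $a\ge3\Delta_t/(4\kappa)$ and $a-\eta\ge2a/3$.

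In a gradient step, the initial slope of $F$ is at most $-2a/3$ and the length is $2a/(3\beta_1)$. By (A2), $F$ decreases by at least $2a^2/(9\beta_1)$. In a curvature step the linear term has mean zero, and $v^\top\nabla^2F(w_t)v\le-2a/3$. By (A3), the expected decrease is at least
\[
\frac a3\Big(\frac a{\beta_2}\Big)^2-\frac{\beta_2}6\Big(\frac a{\beta_2}\Big)^3=\frac{a^3}{6\beta_2^2}.
\]
In both cases the expected decrease is at least $c\Delta_t^3$.

Let $Y_t=\Delta_t$ if all earlier rounds were accurate and did not stop, and $Y_t=0$ otherwise. By Jensen's inequality, $y_t=\bE Y_t$ satisfies $y_{t+1}\le y_t-cy_t^3$. Hence $y_{t+1}^{-2}\ge y_t^{-2}+2c$, and $y_T\le(2cT)^{-1/2}\le\epsilon/10$. By Markov's inequality, the output is $\epsilon$-optimal with probability at least $4/5$.

Finally, repeat the procedure $O(\log(1/\delta))$ times and select the best output on $O(\epsilon^{-2}\log(1/\delta))$ fresh examples. The result is $2\epsilon$-optimal with probability at least $1-\delta$. Rescaling $\epsilon$ completes the proof.
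\end{proof}

\subsection{Fast rates for ERM}
ERM may choose among several minimizers. The next lemma shows that the choice is immaterial once one of them is isolated.

\begin{lemma}\label{lem:ties}
Let $w$ be a strict local minimizer of $\Phi\in\cC$, and let $u$ be any global minimizer. Then $f(w,z)=f(u,z)$ for all $z$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cone}, $w$ is an isolated point of $T=\argmin\Phi$. By Lemma~\ref{lem:restrict}, $\{w\}$ is not a trap of $f(\cdot,z)|_T$. Hence $f(w,z)\le f(u,z)$ for all $z$.

By (A4), $u$ is a strict local minimizer of $\Phi+F_{\cD_u}$, so it is a global one. By the inequality just proved, so is $w$. Applying the first paragraph to $\Phi+F_{\cD_u}$ gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}, part 1]
Apply (\ref{eq:conc}) at $w^\star$. Let $g$ be the resulting bound on $\|\nabla\hF(w^\star)\|$, and put $s=5g/G$. Our assumption on $n$ ensures that $\|\nabla^2(\hF-F)(w^\star)\|\le G/4$ and $\beta_2s\le G/4$. On the ball of radius $s$ around $w^\star$ we then have
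\[
\nabla^2\hF\succeq\tfrac G2I,\qquad\|\nabla^2(\hF-F)\|\le\tfrac{3G}4.
\]
At distance exactly $s$ from $w^\star$, $\hF\ge\hF(w^\star)-gs+Gs^2/4>\hF(w^\star)$. So a minimizer $\bar w$ of $\hF$ over the closed ball lies in the open ball, and it is a strict local minimizer. Since $\hF(\bar w)\le\hF(w^\star)$,
\[
F(\bar w)-F(w^\star)\le(F-\hF)(\bar w)-(F-\hF)(w^\star)\le gs+\frac{3Gs^2}8\le\frac{15g^2}G.
\]
By Lemma~\ref{lem:ties}, every ERM has the same risk as $\bar w$.

If distinct parameters have distinct losses, $\bar w$ is the only local minimizer of $\hF$. Put $\nu=G/(8\beta_2)$. Within distance $2\nu$ of $\bar w$ we have $\nabla^2\hF\succeq\frac G4I$. A minimizer of $\hF$ over $\{w:\dist(w,\bar w)\ge\nu\}$ must be at distance exactly $\nu$, since otherwise it would be a second local minimizer. Hence $\hF-\min\hF\ge G\nu^2/8=\kappa\tau$ on that set. By Theorem~\ref{thm:saddle}, each of its points has gradient norm at least $\tau$ or a Hessian eigenvalue at most $-\tau$.
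\end{proof}

\subsection{Uniform convergence from a single point}
\begin{proof}[Proof of Theorem~\ref{thm:erm}, part 2]
Let $h=\hF-F$, and fix any $w_0$ in advance. By Lemma~\ref{lem:cone}, both $h$ and $-h$ belong to $\cC$. Applying Lemma~\ref{lem:dom} to each of them gives
\[
\sup_w|h(w)|\le|h(w_0)|+\kappa\max\{\|\nabla h(w_0)\|,\|\nabla^2h(w_0)\|\}.
\]
Hoeffding's inequality and (\ref{eq:conc}) bound the right-hand side.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
\emph{The logarithm is necessary.} Let $\cW$ be the unit sphere in $\reals^{d+1}$, and let $f(w,A)=w^\top Aw$ for symmetric $A$ with $0\preceq A\preceq I$. This problem is benign and balanced, and satisfies (A1)--(A4) with absolute constants. On diagonal examples, $w$ acts as the distribution $(w_i^2)$ over $d+1$ hypotheses with arbitrary losses. These can form a class of VC dimension $\lfloor\log_2(d+1)\rfloor$. So for small $\epsilon$, every learner needs $\Omega(\epsilon^{-2}\log d)$ examples \cite[Theorem 6.8]{ssbd}.

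\emph{The dependence on $\alpha$ is necessary.} On the $d$-dimensional torus let $f(w,(i,\theta))=(1-\cos(w_i-\theta))/2$. Up to a constant, every risk is a sum of sinusoids in separate variables, so the problem is benign. Here $\rho,\beta_1,\beta_2\le1/2$, but $\alpha=1/(2d)$. A learner must see a constant fraction of the coordinates, which takes $\Omega(d)$ examples.

\emph{ERM does not suffice for Theorem~\ref{thm:learn}.} We use the construction of Feldman \cite{feldman}. Take $2^{\Omega(d)}$ unit vectors $u_j$ with pairwise inner products at most $1/2$. For a uniformly random set $z$ of indices, let $f(x,z)=\sum_{j\in z}\max\{0,\langle x,u_j\rangle-0.9\}^3$. The summands have disjoint supports in the unit ball, so this is a smooth convex problem, covered by Section~\ref{sec:examples}. Unless $n=\Omega(d)$, some index $j$ is likely to be missed by the whole sample. Then $u_j$ is an ERM with constant excess risk.

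\section{Benign Rotation-Invariant Problems}
In this section we prove the necessity statements of Theorem~\ref{thm:pca}. That (\ref{eq:linear}) and (\ref{eq:quadratic}) are benign is classical, and we recall the proof in Appendix~\ref{app:omitted}.

\subsection{Reduction to orbits}
Call a compact subset of a Euclidean space \emph{benign} if no linear function has a trap on it. A \emph{top set} is the set of maximizers of a linear function.

\begin{lemma}\label{lem:sets}
Top sets and affine images of benign sets are benign. A benign subset of a Euclidean sphere is connected.
\end{lemma}
\begin{proof}
The first sentence is Lemma~\ref{lem:restrict}. For the second, center the sphere at the origin and suppose the set splits into disjoint nonempty compact parts $A$ and $B$. For $a\in A$, the function $-\langle a,\cdot\rangle$ is minimized only at $a$. Then $B$ is a trap.
\end{proof}

Let $\cH_p$ be the space of real spherical harmonics of degree $p$ on $S^{d-1}$, with the action $(gv)(\theta)=v(g^\top\theta)$. We use two standard facts for $d\ge3$: the space $L^2(S^{d-1})$ is the orthogonal sum of the $\cH_p$, and each $\cH_p$ is irreducible under $O(d)$ \cite{sw}.

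Let $U_0$ consist of the first $k$ coordinate vectors. For each radius $r$ and label $y$, put $\phi_{r,y}(\theta)=f(U_0,(r\theta,y))$. By invariance,
\begin{equation}\label{eq:phi}
f(gU_0,(r\theta,y))=\phi_{r,y}(g^\top\theta).
\end{equation}
So $\phi_{r,y}$ is continuous, and it is invariant under the group $O(d-k)$ acting on the last $d-k$ coordinates. By a \emph{component} of $f$ we mean the projection of some $\phi_{r,y}$ onto some $\cH_p$ with $p\ge1$. Components inherit this invariance.

\begin{lemma}\label{lem:orbit}
If $f$ is benign and $v_1,\ldots,v_m$ are components of $f$, then the orbit $\{(gv_1,\ldots,gv_m):g\in O(d)\}$ is a benign set.
\end{lemma}
\begin{proof}
With $r$ and $y$ fixed, the uniform distribution of $\theta$ has constant risk. Hence the problem is balanced, and $\cC$ is a linear space of functions without traps. Integrating (\ref{eq:phi}) against harmonics shows that $gU_0\mapsto\sum_j\langle\xi_j,gv_j\rangle$ belongs to $\cC$, for all $\xi_j$ of the same degree as $v_j$. The map $gU_0\mapsto(gv_1,\ldots,gv_m)$ is a continuous surjection onto the orbit. Now apply the second part of Lemma~\ref{lem:restrict}.
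\end{proof}

\subsection{Excluding components of degree three and higher}
\begin{lemma}\label{lem:jet}
Let $v,\xi\in\cH_p$ be nonzero. Suppose the function $Y\mapsto\langle\xi,e^Yv\rangle$, defined on skew-symmetric matrices, is $O(\|Y\|^3)$ near zero. Then the orbit of $v$ is not benign.
\end{lemma}
\begin{proof}
The orbit is a compact submanifold. Near $v$ it is parametrized by $Y\mapsto e^Yv$, with $Y$ in a complement of the Lie algebra of the stabilizer. Thus $\langle\xi,u\rangle=O(\|u-v\|^3)$ for $u$ on the orbit. For every real $t$, the affine function
\[
u\mapsto\|v\|^2-\langle v,u\rangle+t\langle\xi,u\rangle=\tfrac12\|u-v\|^2+t\langle\xi,u\rangle
\]
therefore has a strict local minimum on the orbit at $v$, with value zero. By irreducibility the orbit spans $\cH_p$, so $\langle\xi,u\rangle\ne0$ for some $u$ in it. For a suitable $t$ the function is negative at $u$, and then it has a trap.
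\end{proof}

\begin{lemma}\label{lem:degree}
If $k\le d-2$ and $f$ is benign, every component of degree $p\ge3$ is zero.
\end{lemma}
\begin{proof}
Let $v$ be such a component. It is fixed by the rotation $R_t$ through angle $t$ in the last two coordinates. Let $\zeta(\theta)=(\theta_{d-1}+i\theta_d)^p$, which is harmonic, and let $q(Y)=\int\zeta\cdot(e^Yv)\,d\theta$. Then
\[
q(R_tYR_t^{-1})=e^{ipt}q(Y).
\]
The second-order Taylor polynomial $q_2$ of $q$ satisfies the same identity.

The bottom right $2\times2$ block of a skew-symmetric $Y$ commutes with planar rotations. So the entries of $R_tYR_t^{-1}$ are trigonometric polynomials in $t$ of degree at most one, and $q_2(R_tYR_t^{-1})$ has degree at most two. Since $p\ge3$, this forces $q_2=0$. Lemmas~\ref{lem:orbit} and~\ref{lem:jet}, with $\xi=\operatorname{Re}\zeta$, give $v=0$.
\end{proof}

\subsection{Excluding mixed problems of degree two}
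It remains to decide which linear and quadratic components can occur together. We represent them by vectors $c$ and symmetric matrices $N$, on which $g$ acts by $gc$ and $gNg^\top$. The next two lemmas hold in every dimension $d\ge2$.

\begin{lemma}\label{lem:Nc}
If $N$ is not a multiple of $I$ and $c\ne0$, the orbit of $(N,c)$ is not benign.
\end{lemma}

\begin{lemma}\label{lem:NN}
If $I,N,N'$ are linearly independent, the orbit of $(N,N')$ is not benign.
\end{lemma}

Both are proved in Appendix~\ref{app:pairs}, by removing eigenspaces until a disconnected top set appears.

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Let $k\le d-2$ and let $f$ be benign. By Lemma~\ref{lem:degree},
\[
\phi_{r,y}(\theta)=a_{r,y}+\langle c_{r,y},\theta\rangle+\theta^\top N_{r,y}\theta,
\]
with $N_{r,y}$ traceless. Invariance under $O(d-k)$ implies that $c_{r,y}$ is supported on the first $k$ coordinates. It also implies that $N_{r,y}$, after subtracting a multiple of $I$, is supported on the top left $k\times k$ block.

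If all $N_{r,y}$ vanish, (\ref{eq:phi}) gives the form (\ref{eq:linear}). Otherwise, Lemmas~\ref{lem:orbit} and~\ref{lem:Nc} show that all $c_{r,y}$ vanish, and Lemma~\ref{lem:NN} shows that all $N_{r,y}$ are multiples of one matrix. This is the form (\ref{eq:quadratic}).

For the second part, every component $v$ is invariant under signed permutations. Components of odd degree vanish because they are invariant under $-I$. Components of degree two vanish because an invariant matrix is a multiple of $I$. For even $p\ge4$, take the harmonic
\[
\xi(\theta)=\theta_1\theta_2\theta_3\theta_4\operatorname{Re}(\theta_5+i\theta_6)^{p-4},
\]
and let $q_2$ be the second-order Taylor polynomial of $Y\mapsto\langle\xi,e^Yv\rangle$.

Conjugating $Y$ by a sign flip of any of the first four coordinates changes the sign of $q_2$. So $q_2$ is a linear combination of $Y_{12}Y_{34}$, $Y_{13}Y_{24}$ and $Y_{14}Y_{23}$. Conjugating by a permutation of these four coordinates preserves $q_2$. The transposition $(1\,j)$ sends the monomial containing $Y_{1j}$ to its negative, so each of the three coefficients is zero. Lemmas~\ref{lem:orbit} and~\ref{lem:jet} give $v=0$. Every $\phi_{r,y}$ is therefore constant.
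\end{proof}

\begin{remark}
The theorem also constrains models whose features are not orthonormal. Let $\cW$ be any compact rotation-invariant set of $d\times k$ matrices, $k\le d-2$, with a benign rotation-invariant loss. Suppose that, for some rotation-invariant distribution, the minimizers form a single nonzero orbit. This orbit is a Stiefel manifold, and by Lemma~\ref{lem:restrict} no empirical risk has a trap on it. That is all our proof uses. So on this orbit the loss has one of the forms (\ref{eq:linear}) and (\ref{eq:quadratic}).
\end{remark}

\section{Benign Least Squares Problems}
\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Fix $x_1,\ldots,x_n$ and let $M=\{(h_w(x_1),\ldots,h_w(x_n)):w\in\cW\}$. The Bunt--Motzkin theorem states that a closed subset of $\reals^n$ is convex if every point has a unique nearest point in it \cite[Chapter 12]{deutsch}. So suppose that some $y\in\reals^n$ has two nearest points in $M$.

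Let $\Phi(w)=\sum_j(h_w(x_j)-y_j)^2$ and $T=\argmin\Phi$. For some $i$, the values of $h_w(x_i)$ on $T$ have a minimum $a$ and a maximum $b>a$. Choose $c$ with $a<c<(a+b)/2$, and put
\[
\Psi(w)=-(h_w(x_i)-c)^2.
\]
For $0<\eta<1$, completing the square shows that $\Phi+\eta\Psi$ is, up to a constant, a least squares objective with positive weights. It lies in $\cC$, so $\Psi|_T$ has no trap by Lemma~\ref{lem:restrict}.

Now consider $O=\{w\in T:h_w(x_i)<c\}$. The minimum of $\Psi$ is $-(b-c)^2$ on $T$ and $-(c-a)^2$ on $\overline O$, while $\Psi=0$ on $\partial O$. Thus $O$ is a trap, a contradiction. Hence $M$ is convex.

Any convex combination of two predictors therefore agrees with some $h_w$ on any given finite set of inputs. By compactness of $\cW$, a single $w$ works for all inputs.
\end{proof}

\section{Related Work}\label{sec:related}
\subsection{Sample complexity of non-convex ERM}
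Our starting point is \cite{gss}. Mei, Bai and Montanari \cite{mbm} transfer the landscape of the population risk to the empirical risk using order $d\log d$ examples. Zekhnini, Escande and Iutzeler \cite{zei} obtain fast rates from quadratic growth of the population risk, again with a factor $d$. For nonsmooth losses the transfer can fail altogether \cite{wdj}. These works start from a condition under one distribution. Our hypothesis is stronger in that it concerns all training sets. In exchange it involves no margins at saddle points, and it reduces the dependence on $d$ to a logarithm.

\subsection{Optimization of strict saddle functions}
Given an inequality like that of Theorem~\ref{thm:saddle}, efficient optimization follows from known ideas \cite{np,jngkj}. The step with a random sign in our learner is also used in \cite{natasha}. What is new is that the inequality follows from the absence of spurious local minima. Earlier analyses derive it from the algebra of particular problems; see \cite{gjz} and the survey \cite{ma}.

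\subsection{The two-piece property}
Benign sets are closely related to sets with Banchoff's \emph{two-piece property}, which meet every half-space in a connected set \cite{banchoff,cr}. Lemmas~\ref{lem:restrict} and~\ref{lem:sets} adapt the standard calculus of top sets. Lemma~\ref{lem:jet} is Kuiper's argument that such a manifold is spanned by its second osculating space at a nondegenerate extreme point \cite{kuiper}. The second part of Theorem~\ref{thm:erm} rests on a quantitative form of that argument.

Tight equivariant embeddings of symmetric spaces, which include spheres and Grassmannians, were studied by Kelly \cite{kelly}. Gorodski and Thorbergsson \cite{gt} classified the irreducible representations all of whose orbits are taut. Theorem~\ref{thm:pca} concerns a single orbit in a possibly reducible representation, and assumes a condition on local minima only. The landscape of (\ref{eq:quadratic}) was analyzed by Brockett \cite{brockett}. Hauser and Eftekhari \cite{he} give other formulations of PCA without spurious optima. Their objectives are not averages over examples, so they lie outside our classification.

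\subsection{Convexity and the squared loss}
Lee, Bartlett and Williamson \cite{lbw} and Mendelson \cite{mendelson} relate slow rates for non-convex classes to targets with two nearest points. Christof \cite{christof} uses such targets to prove instability of training, and finds spurious minima under structural conditions on the model. Spurious minima for a single neuron go back to \cite{ahw}. Theorem~\ref{thm:ls} adds the observation that lowering the weight of one example turns any such tie into a trap.

\appendix
\section{Mixed Problems of Degree Two: Complete Proofs}\label{app:pairs}
Let $x_1,\ldots,x_d$ be the rows of $g\in O(d)$. The coordinates of $gNg^\top$ and $gc$ are $x_i^\top Nx_j$ and $\langle c,x_i\rangle$. Orbits lie on spheres. By Lemma~\ref{lem:sets}, it suffices to find an iterated top set that is disconnected, or that has a linear image which is not benign.

\begin{proof}[Proof of Lemma~\ref{lem:Nc}]
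We use induction on $d$. For $d=2$, maximizing $x_1^\top Nx_1$ determines both rows up to sign. The top set is finite, and it has at least two points because $gc\ne-gc$. So it is disconnected.

Let $d\ge3$, and let $E$ be the top eigenspace of $N$. Maximize $x_1^\top Nx_1$, and then maximize $\langle c,x_1\rangle$. If $c$ has a nonzero projection on $E$, this determines $x_1$. Otherwise $x_1$ is any unit vector in $E$, and all choices are related by symmetries of $(N,c)$. Let $x_+$ be one choice. Discarding the coordinates that involve $x_1$ maps the top set onto the $O(d-1)$-orbit of
\[
\big(N|_{x_+^\perp},\;c-\langle c,x_+\rangle x_+\big).
\]
The induction hypothesis applies unless $c$ is parallel to $x_+$ or $N$ is scalar on $x_+^\perp$. The same holds for a vector $x_-$ obtained from the bottom eigenspace.

Suppose both reductions fail. The vector $c$ cannot be parallel to both $x_+$ and $x_-$. Since $d\ge3$, the matrix $N$ cannot be scalar on both $x_+^\perp$ and $x_-^\perp$. It follows that $N=\lambda I+\mu uu^\top$ for some $\mu\ne0$ and some unit vector $u\perp c$. The orbit is then affinely isomorphic to
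\[
\{(uu^\top,w):\|u\|=\|w\|=1,\ u\perp w\}.
\]
On this set, first maximize $u_1^2+u_2^2$, which puts $u$ in the first coordinate plane. Then maximize $u_1^2+w_1$. Given $u$, the largest value of $w_1$ is $|u_2|$, so we are maximizing $1-u_2^2+|u_2|$. The maximizers have $|u_2|=1/2$. On this top set the coordinate $u_1u_2$ takes exactly the two values $\pm\sqrt3/4$, so the set is disconnected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:NN}]
Take a counterexample with $d$ minimal. Changing the basis of $\operatorname{span}(N,N')$ changes the orbit by a linear isomorphism. So we may assume that $N$ has the largest number $m\ge2$ of distinct eigenvalues in this span. Let $E_1,\ldots,E_m$ be its eigenspaces, in increasing order of eigenvalue.

To first order in $t$, the $i$th eigenvalue of $N$ splits in $N+tN'$ according to the eigenvalues of the compression of $N'$ to $E_i$. By maximality of $m$, each of these compressions is scalar.

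Suppose $m\ge3$. Maximizing $\sum_{i\le\dim E_m}x_i^\top Nx_i$ forces these rows to span $E_m$. Discarding them maps the top set onto the orbit of the compression of $(N,N')$ to $E_m^\perp$. The matrix $N$ is not scalar on $E_m^\perp$. By minimality of $d$, and by the same argument for $E_1$,
\begin{equation}\label{eq:compress}
\text{$N'$ compresses to $aN+bI$ on $E_m^\perp$, and to $a'N+b'I$ on $E_1^\perp$.}
\end{equation}
So for every $m\ge2$, the only off-diagonal block of $N'$ that can be nonzero is the block $B$ between $E_1$ and $E_m$, together with its transpose.

\medskip
\noindent\textbf{First case: $B\ne0$.} The space $E_1\oplus E_m$ is invariant under $N+tN'$, which acts on it as
\[
\begin{pmatrix}\lambda I&tB\\tB^\top&\mu I\end{pmatrix}.
\]
For small $t\ne0$, this matrix has two distinct eigenvalues for each distinct nonzero singular value of $B$. It has the further eigenvalue $\lambda$ or $\mu$ if $B^\top$ or $B$ has a kernel. Maximality of $m$ allows only two eigenvalues on this space. Hence $B$ is square and invertible.

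The maximizers of $\langle N,gNg^\top\rangle$ are the block diagonal matrices $g=(g_1,\ldots,g_m)$ with $g_i\in O(E_i)$. On this top set, the corner block of $gN'g^\top$ is $g_1Bg_m^\top$. Its determinant takes exactly the two values $\pm\det B$. The top set is disconnected, a contradiction.

\medskip
\noindent\textbf{Second case: $B=0$.} Now $N'$ acts as a scalar on every $E_i$. If $m=2$, then $N'\in\operatorname{span}(I,N)$. If $m\ge4$, the two formulas in (\ref{eq:compress}) agree on $E_2$ and $E_3$, so $(a,b)=(a',b')$ and again $N'\in\operatorname{span}(I,N)$. Hence $m=3$, and $\operatorname{span}(I,N,N')$ is spanned by the three eigenprojections $P_1,P_2,P_3$.

Suppose $\dim E_j\ge2$ for some $j$. Maximizing $x_1^\top P_jx_1$ and discarding the first row gives the orbit of a pair of the same kind, with $\dim E_j$ reduced by one. This contradicts the minimality of $d$.

Therefore $d=3$. In the eigenbasis, each $g_{ij}^2=x_i^\top P_jx_i$ is an affine function on the orbit. Minimize $g_{11}^2+g_{22}^2+g_{33}^2$. The minimizers are the orthogonal matrices with zero diagonal. Orthogonality of their rows gives
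\[
g_{13}g_{23}=g_{12}g_{32}=g_{21}g_{31}=0.
\]
So each column has one nonzero entry, and the minimizers are the two cyclic permutation matrices, up to signs. On this top set $g_{12}^2$ takes exactly the values $0$ and $1$. The set is disconnected, a contradiction.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}
\begin{proof}[Proof that (\ref{eq:linear}) and (\ref{eq:quadratic}) are benign]
Up to a constant, an empirical risk for (\ref{eq:linear}) is $\langle B,U\rangle$ for some $d\times k$ matrix $B$. At a local minimizer, the first-order condition gives $B=-U\Lambda$ with $\Lambda$ symmetric. Take unit vectors $a\in\reals^k$ and $e\perp\operatorname{range}(U)$. Along the curve
\[
U+\big((\cos t-1)Ua+(\sin t)\,e\big)a^\top\in\St(d,k),
\]
the objective changes by $(1-\cos t)\,a^\top\Lambda a$. Hence $\Lambda\succeq0$. For every $U'\in\St(d,k)$ we then have $\langle B,U'\rangle=-\tr(\Lambda U^\top U')\ge-\tr\Lambda=\langle B,U\rangle$.

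Up to a constant, an empirical risk for (\ref{eq:quadratic}) is $\tr(AM)$, with $A$ symmetric and $M=UNU^\top$. At a local minimizer, the first-order condition for rotations gives $AM=MA$. Let $a_i$ and $m_i$ be the eigenvalues in a common eigenbasis. A rotation through angle $t$ in the $(i,j)$ plane changes the objective by $-(a_i-a_j)(m_i-m_j)\sin^2t$. So the two spectra are oppositely ordered. The spectrum of $M$ does not depend on $U$, and therefore all local minimizers have the same value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Label the $m$ points uniformly at random, and let $\cD$ be uniform on the labeled points. The optimal risk is at most $1/4$. With $\epsilon=1/10$ and $\delta=1/20$, the learner of Theorem~\ref{thm:learn} has expected risk at most $0.4$. If it used at most $m/10$ examples, at least nine tenths of the points would be unseen, and each would contribute expected loss at least $1/2$. The expected risk would then be at least $0.45$. Hence $m/10$ is smaller than the sample size in Theorem~\ref{thm:learn}, which is $O(K\log d)$.
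\end{proof}

\end{document}
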